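# The Exact Overhead of Coded Sequential Computation with Partial Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the coded sequential computation problem of Zhu *et al.* [1] to processors that report partial work. Each of $L$ processors stores $n$ coded rows of a matrix and returns its inner products one at a time, at an unknown speed. We ask for the least $c$ such that any $W$ results, however they are split among the processors, determine the first $W/c-o(n)$ entries of the matrix-vector product. For fixed $L\ge2$ and $n\to\infty$, the answer is
$$c_L=\inf_{y>0}\Big(1+\frac Ly\Big)\ln(1+y).$$
Thus $c_2=2$, $c_3\approx2.746$, and $c_L=\ln L+\ln\ln L+1+o(1)$ for large $L$. The converse holds for all linear schemes, including those that mix priority levels. It also holds for arbitrary encoders when the matrix has at least as many columns as rows. Under the same assumptions, we find the exact overhead when work is measured in any $\ell_p$ norm with $1\le p<\infty$. For each $p>1$, it stays bounded as $L$ grows.

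## I. Introduction

Coded computation protects a distributed matrix-vector product against slow processors by storing redundant combinations of the rows [2]. When the rows are ordered by importance, a prefix of the product is already a useful approximation [3]. Zhu, Pu, Gupta, Tomlin and Ramchandran [1] based an optimization method on this idea. In their scheme, any $\ell$ finished processors determine the first $k_1+\dots+k_\ell$ entries. The user selects the accuracy by deciding how long to wait, and the processors need not know which accuracy is wanted.

That guarantee counts only finished processors. For such guarantees, the first-order limit is $\sum_i k_i/i\le n$, as in priority encoding transmission [4] and symmetric multilevel diversity coding [5]. In particular, if the number of recovered entries must be proportional to the work done, each entry costs $H_L=1+1/2+\dots+1/L$ inner products.

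Later work has made use of unfinished processors. Hierarchical codes [6], rateless codes [7] and universally decodable matrices [8] use partial work to recover the whole product. Other codes recover a large subset of its entries [9]. The closest work to ours is Li's study of sequential transmission [10]. There a receiver observes, through erasure channels, equally long prefixes of several coded streams. Li proves that superposition coding is optimal for one stream and can be suboptimal for two. With stragglers, the prefixes have arbitrary different lengths.

In this paper we determine how far the proportional guarantee can be extended to partial work, keeping the storage and operations of [1]. To our knowledge, the best previous lower bound on the cost per entry is the inherited value $H_L$. We give a coding scheme and a matching converse for every $L$. The optimal cost $c_L$ exceeds $H_L$ by $\ln\ln L+O(1)$.

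The number $c_L$ is known in statistics. It is the least factor that turns the harmonic mean of $L$ arbitrarily dependent p-values into a p-value, as found by Vovk and Wang [11]. Our scheme combines superposition in the manner of [10] with a ramp function from the risk aggregation bounds behind their result [12]. The main contribution is the converse, which shows that coding across priority levels cannot improve this constant.

## II. Sequential Computation from Partial Work: an Overview

We first explain informally where the constant comes from. Split the rows into small blocks and encode each block with an MDS code. Suppose that a processor which has returned $t$ results has supplied a fraction $\chi(t/(cx))$ of the equations needed for the block near row $x$. Summing its work over $x$ gives
$$c=\int_0^\infty\chi(\tau)\,\tau^{-2}\,d\tau .$$
The block is decodable at total work $cx$ if $\sum_j\chi(\tau_j)\ge1$ whenever $\sum_j\tau_j=1$.

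The proportional choice $\chi(\tau)=\min\{\tau,1\}$ has infinite cost. A step at $\tau=1/L$ amounts to replication and costs $L$. We use a ramp that rises linearly from $0$ at $\tau=a$ to $1$ at $\tau=1-(L-1)a$. The best $a$ gives $c_L$. For this additive problem, optimality of the ramp follows from the theory of complete mixability [11], [13].

A general code has no function $\chi$. Two processors may each reveal nothing about a block and still determine it together. The converse therefore works with a submodular rank function. We prove an inequality for this function along a family of curves of progress vectors, and then select the curve according to the code.

## III. Coding for Sequential Matrix-Vector Multiplication with Partial Work

There are $L\ge2$ processors. The matrix $\mathbf A\in\mathbb R^{K\times m}$ has rows $\mathbf v_1,\dots,\mathbf v_K$, in decreasing order of importance. Processor $j$ stores
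$$\mathbf B_j=\mathcal E_j(\mathbf A)\in\mathbb R^{n\times m},\qquad n\le K .$$
The scheme is *linear* if $\mathbf B_j=\mathbf G_j\mathbf A$ for fixed matrices $\mathbf G_j$.

On input $\mathbf z$, processor $j$ returns the entries of $\mathbf B_j\mathbf z$ in order. The state of the system is the *progress vector* $t\in\{0,\dots,n\}^L$, where $t_j$ counts the entries returned by processor $j$. The decoder sees these entries, $t$ and $\mathbf z$, but not $\mathbf A$. It must be correct for all $\mathbf A$ and $\mathbf z$.

**Property 1 (Overhead $c$ with slack $\Delta$).** Fix $1\le p<\infty$. At every progress vector $t$, the user can recover $\mathbf v_1\mathbf z,\dots,\mathbf v_{h(t)}\mathbf z$, where
$$h(t)\ \ge\ \min\{K,\ \|t\|_p/c-\Delta\}.$$

The main case is $p=1$, where $\|t\|_1$ is the total work. The guarantee in [1] concerns only $t\in\{0,n\}^L$.

For $0<a\le1/L$, define
$$b(a)=1-(L-1)a,\qquad C(a)=\frac1{1-La}\int_a^{b(a)}\tau^{-1/p}\,d\tau,\qquad c_{L,p}=\min_{0<a\le1/L}C(a).\tag{1}$$
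Here $C(a)$ is the average of $\tau^{-1/p}$ over $[a,b(a)]$, and $C(1/L)=L^{1/p}$. The minimum exists because $C$ is continuous and is decreasing near $0$. Substituting $a=1/(L+y)$ shows that $c_{L,1}=c_L$.

### A. The coding scheme

**Coding scheme.** Choose $a\in(0,1/L]$ and a block size $k$. Divide $\mathbf A$ into consecutive blocks of $k$ rows, padding the last block with zeros. Encode each block with an $(Lk,k)$ MDS code, and divide its coded rows equally among the processors. Put
$$\theta_r=a+(1-La)\frac{r-1}{k},\qquad r=1,\dots,k .$$
Each processor gives its $r$-th coded row of block $i$ the label $ik\,\theta_r^{1/p}$. It sorts its coded rows by increasing label, breaking ties arbitrarily, and stores the first $n$.

**Example 1.** Let $L=3$, $p=1$, $a=1/5$, and let $k$ be large. A processor starts on the block near row $x$ after about $0.55x$ results and completes its share after about $1.65x$ results. The overhead approaches $C(1/5)=\frac52\ln3\approx2.7465$.

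**Theorem 1 (Coding scheme).** *The scheme has Property 1 with overhead $C(a)+a^{-1/p}/k$ and slack $k$. In particular, for fixed $L$ and $p$, linear schemes attain overhead $c_{L,p}$ with slack $O(\sqrt n)$, for all $K\ge n$ and all $m$.*

*Proof.* See the Appendix.

**Remark 1 (Decoding).** Each block is decoded separately, by solving a $k\times k$ linear system.

### B. The converse

The converse in [1] is sketched through a reduction to encoders that treat the levels separately. With partial work, there is no general reduction of this kind. The next example is in the spirit of [10, Example 13].

**Example 2.** Let $L=n=K=3$, with two levels $\{\mathbf v_1\}$ and $\{\mathbf v_2,\mathbf v_3\}$. Processor $j$ stores, in order,
$$\mathbf v_1+j\mathbf v_2+j^2\mathbf v_3,\qquad \mathbf v_1,\qquad \mathbf v_2 .$$
Two results from one processor give the first level. Any three results give both levels.

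Suppose instead that every stored row involves only one level. The first two rows of each processor must then include a row of the first level. The permutations of $t=(2,1,0)$ force every processor to begin with a row of the second level. Hence $t=(1,1,1)$ fails to give the first level. The same count applies when all sizes are multiplied by a common factor.

Mixing levels therefore helps for some symmetric requirements. The next theorem shows that it cannot lower the overhead.

**Theorem 2 (Converse).** *Fix $L\ge2$, $1\le p<\infty$ and $0<c<c_{L,p}$. There are $\delta>0$ and $n_0$, depending only on $L,p,c$, such that the following holds. If a scheme with $K\ge n\ge n_0$ has Property 1 with overhead $c$, and either the scheme is linear or $m\ge K$, then $\Delta\ge\delta n$.*

*Proof.* See the Appendix.

**Remark 2.** When $m\ge K$, the encoders and decoder may be arbitrary maps. Also, every progress vector can arise from processors running at constant speeds, so the bound does not depend on speed fluctuations.

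## IV. Consequences for Sequential Approximation

### A. Computation time

In [1], the rows $\mathbf v_i$ are right singular vectors, and the first $x$ entries give the product with a rank-$x$ approximation. Suppose processor $j$ works at a constant speed and finishes at time $T_j$. The guarantee of [1] begins at time $\min_jT_j$. By Theorem 1 with $p=1$, rank $x\le K$ is available by time
$$\frac{c_L\,x+O(\sqrt n)}{n\sum_j1/T_j},$$
provided this is at most $\min_jT_j$. More generally, it is available once the total work reaches $c_Lx+O(\sqrt n)$.

An MDS code designed for one prescribed rank $x$ needs only $x$ results. Thus $c_L$ is the exact price of serving all ranks with a single code.

### B. Choice of the norm

For $p=1$, taking $y=L\ln L$ gives $c_L\le\ln L+\ln\ln L+1+o(1)$. In the other direction, for $y\ge L$,
$$\Big(1+\frac Ly\Big)\ln(1+y)\ge\ln y+\frac{L\ln L}{y}\ge\ln(L\ln L)+1 .$$
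For $y\le L$, the left side is at least $2\ln(1+L/2)$. This is immediate for $y\ge L/2$, and follows for smaller $y$ because $\ln(1+y)/y$ decreases. Hence
$$c_L=\ln L+\ln\ln L+1+o(1).$$

For $p>1$, letting $a\to0$ in (1) gives $c_{L,p}\le p/(p-1)$. The interval $[a,b(a)]$ starts no later than $1/L$ and has length at most $1$, so $c_{L,p}\ge\int_{1/L}^{1+1/L}\tau^{-1/p}d\tau$. Therefore $c_{L,p}\to p/(p-1)$ as $L\to\infty$.

### C. Numerical values

For $L\ge3$, the minimizing $y$ solves $y^2=L\big((1+y)\ln(1+y)-y\big)$, and $c_L=(y+L)^2/(L(1+y))$. This is the form in which the constant appears in [11].

| $L$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Finished processors only, $H_L$ | 1.5 | 1.833 | 2.083 | 2.929 | 5.187 |
| All progress vectors, $c_L$ | 2 | 2.746 | 3.219 | 4.560 | 7.459 |
| Replication | 2 | 3 | 4 | 10 | 100 |

In particular, replication is optimal for two processors.

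## V. Appendix

### Proof of Theorem 1

Put $c'=C(a)+a^{-1/p}/k$. The number of coded rows of one processor with label at most $D$ is at most
$$\frac Dk\sum_{r=1}^k\theta_r^{-1/p}\le c'D .$$
The inequality compares a left Riemann sum of a decreasing function with its integral. Hence processor $j$ has completed every row with label at most $t_j/c'$.

Consider a block $i$ with $ik\le\|t\|_p/c'$, and set $\tau_j=(t_j/(c'ik))^p$. Then $\sum_j\tau_j\ge1$, and processor $j$ has completed its $r$-th row of this block whenever $\theta_r\le\tau_j$.

If some $\tau_j\ge b(a)$, that processor alone supplies $k$ rows. Otherwise $a<1/L$, and each processor supplies at least $k(\tau_j-a)/(1-La)$ rows. These numbers sum to at least $k$. In both cases the block is decodable, so $h(t)\ge\min\{K,\|t\|_p/c'-k\}$.

Finally, take a minimizing $a$ and $k=\lceil\sqrt n\,\rceil$. Since $\|t\|_p\le Ln$, replacing $c'$ by $c_{L,p}$ increases the slack by $O(\sqrt n)$. ∎

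### Proof of Theorem 2

If the theorem fails for $c$, there is a sequence of schemes satisfying its hypotheses with $n\to\infty$ and $\Delta=o(n)$. We show that such a sequence forces $c\ge c_{L,p}$.

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, $\mathbf 1$ for the all-ones vector, and $e_1=(1,0,\dots,0)$. A function $F$ is *submodular* if $F(t\vee t')+F(t\wedge t')\le F(t)+F(t')$. In that case $\partial_jF$ is nonincreasing in the coordinates other than $j$.

#### Step 1: A scale-invariant rank function

The averaging over logarithmic time used here also appears in [10, Section 6].

**Lemma 1.** *For every $0<\rho<1/c$, there is a symmetric, submodular, Lipschitz function $F$ on $[0,\infty)^L$ with $0\le F(t)\le\|t\|_1$ and*
$$\frac{F(rt)}r-F(t)\ \ge\ \begin{cases}\rho(1-1/r),&\|t\|_p\ge1,\\ 0,&\text{otherwise},\end{cases}\qquad\text{for all } r\ge1.\tag{2}$$
*Moreover, $\partial_jF$ exists and is continuous wherever $t_j>0$.*

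*Proof.* If $m\ge K$, fix $\mathbf A$ with independent rows. Let $U(t)$ be the span, over all $j$, of the first $t_j$ rows of $\mathcal E_j(\mathbf A)-\mathcal E_j(\mathbf 0)$. For $\mathbf z\perp U(t)$, the decoder sees the same data under $\mathbf A$ and under $\mathbf 0$. So $\mathbf v_i\mathbf z=0$ for $i\le h(t)$, which gives
$$\mathbf v_i\in U(t)\qquad\text{for }i\le h(t).$$
For a linear scheme with any $m$, the vector $\mathbf{Az}$ ranges over $\mathbb R^K$ when $\mathbf z\ne0$ is fixed. The same conclusion then holds with the rows of $\mathbf G_j$ defining $U(t)$ and the unit vectors in place of the $\mathbf v_i$.

Extend $U$ to real $t\ge0$ by rounding each coordinate down and capping it at $n$. Let $V_x$ be the span of the $\mathbf v_i$ with $i\le x$. Define $f(t,x)$ as the average of
$$\dim\big(U(t)+V_x\big)-\dim V_x$$
over all permutations of the coordinates of $t$. This function has the following properties.

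- It is symmetric and submodular in $t$, since $U(t\vee t')=U(t)+U(t')$ and $U(t\wedge t')\subseteq U(t)\cap U(t')$.
- It satisfies $0\le f(t,x)\le\|t\|_1$ and $|f(t,x)-f(t',x)|\le\|t-t'\|_1+L$.
- It is nonincreasing in $x$. It drops by $1$ at $x=i$ if row $i$ is recovered at every permutation of $t$.

Choose $\lambda_0,\lambda_1$ so that $(\Delta+1)/\lambda_0$, $\lambda_0/\lambda_1$ and $\lambda_1/n$ all tend to zero. With $\Lambda=\ln(\lambda_1/\lambda_0)$, set
$$F_n(t)=\frac1\Lambda\int_{\lambda_0}^{\lambda_1}f(\lambda t,\lambda/c)\,\frac{d\lambda}{\lambda^2}.$$
Then $0\le F_n(t)\le\|t\|_1$ and $|F_n(t)-F_n(t')|\le\|t-t'\|_1+L/\lambda_0$. A subsequence converges at all rational points, and hence everywhere. Its limit $F_\infty$ is symmetric, submodular and Lipschitz.

Fix $t$ and $r\ge1$. A change of variable gives
$$\frac{F_n(rt)}r-F_n(t)=\frac1\Lambda\int_{\lambda_0}^{\lambda_1}\Big[f\Big(\lambda t,\frac{\lambda}{rc}\Big)-f\Big(\lambda t,\frac\lambda c\Big)\Big]\frac{d\lambda}{\lambda^2}+O\Big(\frac{\|t\|_1\ln r}\Lambda\Big),$$
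where the error comes from shifting the endpoints. The bracket is nonnegative. For large $n$, we have $\lambda t\in[0,n]^L$ and $\lambda/c\le K$ throughout the range. If $\|t\|_p\ge1$, Property 1 then bounds the bracket below by
$$\frac\lambda c\Big(1-\frac1r\Big)-\frac Lc-\Delta-1 .$$
Thus $F_\infty$ satisfies (2) with $1/c$ in place of $\rho$.

To obtain differentiability, let $\xi_1,\dots,\xi_L$ be i.i.d. with a smooth density supported in $[1,1/(\rho c)]$, and put
$$F(t)=\rho c\;\mathbb E\,F_\infty(\xi_1t_1,\dots,\xi_Lt_L).$$
Symmetry, submodularity and the bounds are preserved. Inequality (2) holds because $\xi_j\ge1$. The expectation is a smooth convolution in $\ln t_j$, which gives the claim about $\partial_jF$. ∎

#### Step 2: Subtracting the diagonal

Put $\Phi(w)=F(w_1^{1/p},\dots,w_L^{1/p})$, and write
$$S(\tau)=\tau^{-1/p},\qquad g(\tau)=-S'(\tau).$$
Then $g$ is decreasing and $p\tau g(\tau)=S(\tau)$. Differentiating (2) at $r=1$ shows that, on the open orthant,
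$$I(w):=p\,w\cdot\nabla\Phi(w)-\Phi(w)\ge0,\qquad I(w)\ge\rho\ \text{ if }\sum_jw_j=1.\tag{3}$$
Define
$$d(\tau)=\frac{\Phi(\tau\mathbf 1)}L,\qquad \gamma(\tau)=p\tau d'(\tau)-d(\tau),\qquad G(w)=\Phi(w)-\sum_jd(w_j).$$
The function $\gamma(\tau)=I(\tau\mathbf 1)/L$ is nonnegative, continuous and bounded on $(0,1]$. The function $G$ is symmetric and submodular, with $G(0)=0$ and $\nabla G(\tau\mathbf 1)=0$. Also $\partial_jG=O(w_j^{1/p-1})$, which justifies the integrations below. With $J=p\,w\cdot\nabla G-G$, we have
$$I(w)=J(w)+\sum_j\gamma(w_j).\tag{4}$$

Letting $r\to\infty$ in (2) gives $\Phi(e_1)\le1-\rho$. Since $(Sd)'=\gamma g$ and $d\ge0$, we have $d(1)\ge\int_0^1\gamma g$. Therefore
$$G(e_1)\le1-\rho-\int_0^1\gamma(\tau)g(\tau)\,d\tau.\tag{5}$$

#### Step 3: A family of weighted curves

Fix a *floor* $\zeta\in(0,1/L]$, and let
$$y_\ell=\zeta+\frac{1-L\zeta}{\ell},\qquad \ell=1,\dots,L .$$
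Thus $y_1=b(\zeta)$ and $y_L=1/L$. Define a continuous curve $w(y)$, $1/L\le y\le1$, by
$$w(y)=\begin{cases}\Big(y,\dfrac{1-y}{L-1},\dots,\dfrac{1-y}{L-1}\Big),&y_1\le y\le1,\\[3mm] \big(\underbrace{y,\dots,y}_{\ell},\ \zeta+\ell(y_\ell-y),\ \underbrace{\zeta,\dots,\zeta}_{L-1-\ell}\big),&y_{\ell+1}\le y\le y_\ell,\quad 1\le\ell<L.\end{cases}$$
The coordinates sum to $1$, and the largest is $y$. As $y$ decreases, each coordinate weakly increases until it meets $y$, and then stays equal to $y$. Hence
$$w(y')\wedge\tau\mathbf 1\ \le\ w(y)\wedge\tau\mathbf 1\qquad\text{for }\tau\le y\le y'.\tag{6}$$

On the segment $[y_{\ell+1},y_\ell]$, call coordinate $\ell+1$ the *filler*. It takes the value $\tau\in[\zeta,y_{\ell+1}]$ at the parameter
$$\eta_\ell(\tau)=y_\ell-\frac{\tau-\zeta}{\ell}\ \ge\ \tau .$$

We weight the curve so that coordinate values above $1/L$ occur with density exactly $g$. This is a largest-first packing, related in spirit to the perfect packing theorems of [14]. Start with $u_1=0$, and for $1\le\ell<L$ define
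$$\mu_\ell(y)=\frac{g(y)-u_\ell(y)}\ell\quad\text{on }[y_{\ell+1},y_\ell],$$
$$u_{\ell+1}(\tau)=u_\ell(\tau)+\frac{\mu_\ell(\eta_\ell(\tau))}\ell\quad\text{on }[\zeta,y_{\ell+1}].$$
The weight is $\mu=g$ on $(y_1,1)$ and $\mu=\mu_\ell$ on $(y_{\ell+1},y_\ell)$. The function $u_\ell$ is the density already used by the fillers of segments $1,\dots,\ell-1$.

**Lemma 2.** *Each $\mu_\ell$ is nonnegative, each $u_\ell$ is nondecreasing, and*
$$u_{\ell+1}(\tau)\le g(\eta_\ell(\tau))\le g(\tau).\tag{7}$$

*Proof.* Suppose $u_\ell$ is nondecreasing and at most $g$, as holds for $\ell=1$. Then $\mu_\ell$ is nonnegative and nonincreasing. Since $\eta_\ell$ decreases, $u_{\ell+1}$ is nondecreasing. With $y=\eta_\ell(\tau)\ge\tau$,
$$u_{\ell+1}(\tau)\le u_\ell(y)+\frac{g(y)-u_\ell(y)}{\ell^2}\le g(y)\le g(\tau).$$
This completes the induction. ∎

Next we record where each coordinate value occurs. For bounded measurable $\varphi$, a change of variable on each segment gives
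$$\int_{1/L}^1\sum_{j:\,w_j(y)>\zeta}\varphi\big(y,w_j(y)\big)\,\mu(y)\,dy=\int_\zeta^1\!\int\varphi(y,\tau)\,\nu_\tau(dy)\,d\tau.\tag{8}$$
Here, with $\delta_y$ denoting a unit point mass,
$$\nu_\tau=\ell\mu_\ell(\tau)\,\delta_\tau+\sum_{i<\ell}\frac{\mu_i(\eta_i(\tau))}{i}\,\delta_{\eta_i(\tau)}\qquad\text{for }y_{\ell+1}<\tau<y_\ell .$$
For $\tau>y_1$, we have $\nu_\tau=g(\tau)\delta_\tau$. For $\zeta<\tau<1/L$, only the sum is present, taken over $i<L$. We set $\nu_\tau=0$ for $\tau<\zeta$ and ignore the finitely many breakpoints.

Let
$$\sigma_\zeta(E)=\int_{1/L}^1\#\{j:w_j(y)\in E\}\,\mu(y)\,dy .$$
This measure consists of:

- density $g(\tau)$ on $(1/L,1)$;
- density $u_L(\tau)$ on $(\zeta,1/L)$;
- possibly an atom at $\zeta$, which is absent when $\zeta=1/L$;
- density $(L-1)^2g(b(\tau))$ on $(0,\zeta)$, coming from the piece $y>y_1$.

Every point of the curve has $L$ coordinates with sum $1$. Consequently,
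$$\int\tau\,d\sigma_\zeta=\int\mu(y)\,dy,\qquad\int(1-L\tau)\,d\sigma_\zeta=0.\tag{9}$$

#### Step 4: The inequality along a curve

The next lemma plays the role of the subset entropy inequalities in [5].

**Lemma 3.** *For every floor $\zeta$,*
$$\int_{1/L}^1J(w(y))\,\mu(y)\,dy\le G(e_1).$$

*Proof.* For $0<\tau\le y$, put
$$P(y,\tau)=\partial_1G\big(w(y)\wedge\tau\mathbf 1\big),\qquad N(y,\tau)=\#\{j:w_j(y)>\tau\}.$$
Symmetry and submodularity give three facts.

1. We have $P(y,\tau)\ge\partial_1G(\tau\mathbf 1)=0$, with equality if $\tau\le\min_jw_j(y)$.
2. By (6), $P(y,\tau)$ is nondecreasing in $y$.
3. For $y<1$, we have $\partial_jG(w(y))\le P(y,w_j(y))$. Indeed, truncation at level $w_j(y)$ leaves coordinate $j$ unchanged, weakly lowers the others, and makes coordinates $1$ and $j$ equal.

Differentiating $G(w(y)\wedge\tau\mathbf 1)$ in $\tau$ gives
$$G(w(y))=\int_0^yN(y,\tau)P(y,\tau)\,d\tau .$$
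In particular, $G(e_1)=\int_0^1P(1,\tau)\,d\tau$. Any coordinate of $w(y)$ that is at most $\zeta$ is a smallest coordinate. Facts 1 and 3 therefore give
$$J(w(y))\le\sum_{j:\,w_j(y)>\zeta}p\,w_j(y)\,P\big(y,w_j(y)\big)-\int_0^yN(y,\tau)P(y,\tau)\,d\tau .$$
Integrating against $\mu$ and using (8), we obtain
$$G(e_1)-\int J(w(y))\mu(y)\,dy\ \ge\ \int_0^1\!\int P(y,\tau)\,\omega_\tau(dy)\,d\tau,\tag{10}$$
where
$$\omega_\tau=\delta_1+N(y,\tau)\mu(y)\,dy-p\tau\,\nu_\tau$$
is a signed measure on $[\max\{\tau,1/L\},1]$.

We claim that $\omega_\tau([s,1])\ge0$ for every $s$ in this interval. Since $\tau\le s$, the first two terms contribute at least
$$1+\int_s^1N(y,s)\mu(y)\,dy=1+\sigma_\zeta((s,1))=S(s).$$

For the last term, we show that $\nu_\tau([s,1])\le g(s)$. If $s=\tau$, the total mass of $\nu_\tau$ is exactly $g(s)$. If $s>\tau$, only the filler atoms $\eta_1(\tau)>\eta_2(\tau)>\cdots$ can contribute. When any of them does, let $i$ be the largest index with $\eta_i(\tau)\ge s$. By (7),
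$$\nu_\tau([s,1])=u_{i+1}(\tau)\le g(\eta_i(\tau))\le g(s).$$
Hence $p\tau\,\nu_\tau([s,1])\le ps\,g(s)=S(s)$, which proves the claim.

A nonnegative, nondecreasing function has a nonnegative integral against a signed measure whose upper tails are nonnegative. By facts 1 and 2, the right side of (10) is therefore nonnegative. ∎

Let $R_\zeta=g(\tau)\,d\tau-\sigma_\zeta$ on $(0,1)$. It vanishes above $1/L$. Integrate (3) and (4) along the curve, and apply Lemma 3, (5) and (9). This yields
$$\rho\Big(1+\int\tau\,d\sigma_\zeta\Big)+\int\gamma\,dR_\zeta\ \le\ 1\qquad\text{for every }\zeta\in(0,1/L].\tag{11}$$

#### Step 5: Choosing the floor

On $(0,\zeta)$, the density of $R_\zeta$ is the strictly decreasing function
$$q(\tau)=g(\tau)-(L-1)^2g(b(\tau)).$$
On $(\zeta,1/L)$, its density is $g-u_L$, which is nonnegative and nonincreasing by Lemma 2.

If $L=2$, take $\zeta=1/2$. Then $q\ge0$ and $1+\int\mu=S(1/2)$. So (9) and (11) give $\rho\,C(1/2)\le1$, and hence $\rho\,c_{2,p}\le1$.

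Now let $L\ge3$. We have $q(1/L)<0$ and $\int_0^{1/L}(1-L\tau)q(\tau)\,d\tau=+\infty$. Hence there is $a\in(0,1/L)$ with
$$\int_a^{1/L}(1-L\tau)q(\tau)\,d\tau=0.\tag{12}$$
Since $q$ decreases, it is positive on $(0,a)$. Write $b=b(a)$. Substituting $y=b(\tau)$ in the second term of $q$ turns (12) into
$$\int_a^b(1-L\tau)g(\tau)\,d\tau=0 .$$
The difference $\frac{\tau-a}{1-La}-\tau$ is a constant multiple of $1-L\tau$. Integration by parts in (1) thus gives
$$C(a)=S(b)+\int_a^b\frac{\tau-a}{1-La}\,g(\tau)\,d\tau=S(b)+\int_a^b\tau g(\tau)\,d\tau.\tag{13}$$

From now on, take $\zeta\in Q:=[a,1/L]$. The description of $\sigma_\zeta$ and (13) give
$$\begin{aligned}1+\int\tau\,d\sigma_\zeta&=1+\int_b^1(1-y)g(y)\,dy+\int_a^1\tau g(\tau)\,d\tau-\int_Q\tau\,dR_\zeta\\&=C(a)-\int_Q\tau\,dR_\zeta .\end{aligned}$$
Insert this in (11) and discard the nonnegative term $\int_0^a\gamma q$. We obtain
$$\rho\,C(a)+\int_Q\big(\gamma(\tau)-\rho\tau\big)\,dR_\zeta\le1.\tag{14}$$

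Outside $Q$, the measure $\sigma_\zeta$ does not depend on $\zeta\in Q$. By (9), neither does $\int_Q(1-L\tau)\,dR_\zeta$. Evaluating at $\zeta=1/L$ and using (12) shows that
$$\int_Q(1-L\tau)\,dR_\zeta=0\qquad\text{for all }\zeta\in Q.\tag{15}$$

It remains to choose $\zeta$ so that the integral in (14) is nonnegative. Consider
$$s\longmapsto\frac{\int_a^s(\gamma(\tau)-\rho\tau)\,d\tau}{\int_a^s(1-L\tau)\,d\tau},\qquad s\in Q,$$
extended by continuity at $s=a$. Let $\beta$ be its minimum, and let $\zeta$ attain it. Put
$$\psi(\tau)=\gamma(\tau)-\rho\tau-\beta(1-L\tau),\qquad\Psi(s)=\int_a^s\psi(\tau)\,d\tau .$$
Then $\Psi\ge0$ on $Q$ and $\Psi(a)=\Psi(\zeta)=0$.

The possible atom of $R_\zeta$ contributes nothing to $\int_Q\psi\,dR_\zeta$. If $\zeta$ is interior, then $\psi(\zeta)=0$ because $\Psi$ has a minimum there. If $\zeta=a$, then $\psi(a)=0$ by the definition of $\beta$. If $\zeta=1/L$, there is no atom.

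Integration by parts on the two remaining intervals gives
$$\int_Q\psi\,dR_\zeta=-\int_a^\zeta\Psi\,dq-\int_\zeta^{1/L}\Psi\,d(g-u_L)+\Psi(1/L)\,\big(g-u_L\big)(1/L).$$
Each of the three terms is nonnegative, because $q$ and $g-u_L$ are nonincreasing and $g-u_L\ge0$. By (15), the left side equals the integral in (14). Hence $\rho\,C(a)\le1$.

We have shown that $\rho\,c_{L,p}\le1$ for every $\rho<1/c$. Letting $\rho\to1/c$ gives $c\ge c_{L,p}$. ∎

## References

[1] J. Zhu, Y. Pu, V. Gupta, C. Tomlin and K. Ramchandran, "A sequential approximation framework for coded distributed optimization," arXiv:1710.09001, 2017.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran, "Speeding up distributed machine learning using codes," arXiv:1512.02673, 2015.

[3] N. S. Ferdinand and S. C. Draper, "Anytime coding for distributed computation," in *Proc. Allerton Conference*, 2016, pp. 954–960.

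[4] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[5] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[6] N. Ferdinand and S. C. Draper, "Hierarchical coded computation," arXiv:1806.10250, 2018.

[7] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar and G. Joshi, "Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication," arXiv:1804.10331, 2018.

[8] A. Ramamoorthy, L. Tang and P. O. Vontobel, "Universally decodable matrices for distributed matrix-vector multiplication," arXiv:1901.10674, 2019.

[9] E. Ozfatura, S. Ulukus and D. Gündüz, "Coded distributed computing with partial recovery," arXiv:2007.02191, 2020.

[10] C. T. Li, "On multi-rate sequential data transmission," arXiv:1210.3427, 2012.

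[11] V. Vovk and R. Wang, "Combining p-values via averaging," *Biometrika*, vol. 107, no. 4, 2020; arXiv:1212.4966.

[12] P. Embrechts and G. Puccetti, "Bounds for functions of dependent risks," *Finance and Stochastics*, vol. 10, pp. 341–352, 2006.

[13] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, pp. 1344–1360, 2011.

[14] E. G. Coffman, Jr., C. Courcoubetis, M. R. Garey, D. S. Johnson, P. W. Shor, R. R. Weber and M. Yannakakis, "Perfect packing theorems and the average-case behavior of optimal and online bin packing," *SIAM Review*, vol. 44, no. 1, 2002.
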